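# A DIRECT PROOF OF THE WIGNER-ECKART THEOREM FOR STEERABLE KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steerable CNNs owe their equivariance to a linear constraint on their convolution kernels. Cesa, Lang & Weiler (2022) give a basis for its solutions when a compact group $G$ acts on a space $X$ which need not be homogeneous. Their proof converts kernels into operators, classifies the operators, and converts back by means of Dirac deltas. In this work, we prove the same theorem with an orthonormal expansion, one change of variables and Schur's lemma. The argument covers real and complex representations, all square-integrable kernels and bases of any cardinality. It also yields the basis-independent and group-restricted forms of the theorem.

## 1 INTRODUCTION

Many learning tasks have *symmetries*, and a model which respects them is called *equivariant*. In a steerable CNN (Cohen & Welling, 2017; Weiler et al., 2018), equivariance to a group $G$ amounts to a linear constraint on each convolution kernel. To parameterize such a network, one needs a basis for the solutions, which are called *$G$-steerable kernels*.

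Lang & Weiler (2021) found such a basis on a single orbit of a compact group. Cesa, Lang & Weiler (2022), cited below as CLW, extended it to general $G$-spaces in their Theorem 2.1. Each basis kernel is a product of a Clebsch-Gordan block, an endomorphism of an irreducible representation, and a stack of steerable scalar filters. These products are easily seen to be steerable. The substance of the theorem is that they generate *every* steerable kernel.

**Contributions and Outline** We observe that any kernel, steerable or not, is a sum of such products with *arbitrary* matrices in the middle. These matrices are its Fourier coefficients. For a steerable kernel, substituting $x\mapsto g.x$ in the integral which defines a coefficient shows that it is an intertwiner, and Schur's lemma finishes the argument. Sec. 2 states the theorem, Sec. 3 compares the two proofs and Sec. 4 credits earlier work. The complete proof is in Appendix B and uses no result of CLW or of Lang & Weiler.

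## 2 THE THEORY OF $G$-STEERABLE KERNELS

Sec. 2.1 fixes the setting. Sec. 2.2 introduces the ingredients of the basis and states the result.

### 2.1 THE KERNEL CONSTRAINT

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We write $A^\dagger$ for the conjugate transpose and use the Frobenius norm on matrices. Over $\mathbb R$, "unitary" means orthogonal.

As in CLW (Appendix B.1), a compact group $G$ acts continuously on a Hausdorff space $X$ and preserves a Borel measure $\mu$. The set $\widehat G$ indexes one irreducible unitary representation (*irrep*) $\rho_j:G\to\mathbb K^{d_j\times d_j}$ from each unitary equivalence class.

Given input and output irreps $\rho_l$ and $\rho_J$, a square-integrable kernel $K:X\to\mathbb K^{d_J\times d_l}$ is steerable if $K(g.x)=\rho_J(g)K(x)\rho_l(g)^{-1}$ for all $g$ and $x$. Stack the columns of $K$ into a vector $\kappa:X\to\mathbb K^d$, where $d=d_ld_J$. Since $\operatorname{vec}(PKQ)=(Q^T\otimes P)\operatorname{vec}(K)$, the constraint reads

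$$\kappa(g.x)=\pi(g)\,\kappa(x)\quad\forall g\in G,\ x\in X,\qquad\text{where }\pi:=\overline{\rho_l}\otimes\rho_J. \tag{1}$$

We denote by $\mathcal S\subseteq L^2(X,\mathbb K^d)$ the space of solutions, identifying those which agree almost everywhere.

### 2.2 A WIGNER-ECKART THEOREM ON GENERAL $G$-SPACES

**Tensor Product** The Clebsch-Gordan matrix $C$ is a unitary matrix such that $C\pi C^\dagger$ is block diagonal, with irreps as blocks. Let $C_{js}\in\mathbb K^{d_j\times d}$ hold the rows belonging to the $s$-th copy of $\rho_j$; CLW call it $\mathrm{CG}_s^{j(lJ)}$. There are finitely many pairs $(j,s)$, and

$$C_{js}\,\pi(g)=\rho_j(g)\,C_{js},\qquad \pi(g)\,C_{js}^\dagger=C_{js}^\dagger\,\rho_j(g). \tag{2}$$

**Endomorphisms** $\operatorname{End}(\rho_j)$ is the space of matrices over $\mathbb K$ which commute with every $\rho_j(g)$. Let $\{c_r^j\}_r$ be any basis of it.

**Steerable Basis** A *$G$-steerable basis* is a family $\mathcal B=\{Y_{ji}:X\to\mathbb K^{d_j}\}_{ji}$ whose components $Y_{ji}^m$ form an orthogonal basis of $L^2(X)$ and which satisfies

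$$Y_{ji}(g.x)=\rho_j(g)\,Y_{ji}(x)\quad\forall g\in G,\ x\in X. \tag{3}$$

For each $j\in\widehat G$, the index $i$ may range over a set of any cardinality. After rescaling each $Y_{ji}$, we may and do assume that the components are orthonormal (Remark A.2).

The matrix $C$ supplies coordinates for the values of a kernel, while $\mathcal B$ supplies coordinates for its dependence on $x$. In these coordinates, Eq. 1 splits into one intertwining condition per block of coefficients. Solving these conditions gives:

**Theorem 2.1** (Steerable Kernel Basis; Cesa, Lang & Weiler). *Let $\mathcal B$ be a $G$-steerable basis of $L^2(X)$. The kernels*

$$\kappa_{jisr}(x)=C_{js}^\dagger\cdot c_r^j\cdot Y_{ji}(x) \tag{4}$$

*form a basis of $\mathcal S$. Precisely, $w\mapsto\sum w_{jisr}\,\kappa_{jisr}$ is a bounded linear bijection from the square-summable families of scalars onto $\mathcal S$, and the sums converge unconditionally in $L^2$. If each $\{c_r^j\}_r$ is orthonormal, so is this basis.*

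See Appendices B.1 and B.2 for the proof.

**Group Restriction** Suppose the action extends to a compact group $G'\geq G$ with a steerable basis $\{Y_{j'i'}\}$. Let the unitary matrix $\mathrm{ID}^{j'}$ decompose the restriction of $\rho_{j'}$ to $G$, and let $\mathrm{ID}_t^{jj'}$ hold its rows for the $t$-th copy of $\rho_j$. Then $\mathcal S$ has the basis (Appendix B.3)

$$C_{js}^\dagger\cdot c_r^j\cdot \mathrm{ID}_t^{jj'}\cdot Y_{j'i'}(x). \tag{5}$$

Two real examples on the circle, with normalized arc length, illustrate the argument.

**Example 1: SO(2)-Steerable Kernels** Here $Y_0=1$ and $Y_j(\phi)=\sqrt2\,(\cos j\phi,\sin j\phi)^T$ for $j\geq1$. Take $l=0$ and $J\geq1$, so that $\pi=\rho_J$ and $C=I$. Shifting $\phi$ by $\theta$ in the coefficient $A_j=\int\kappa\,Y_j^T$ of a steerable kernel gives $A_j=\rho_J(\theta)A_j\rho_j(\theta)^T$. Only $A_J$ can be non-zero, and it commutes with all rotations. Hence $\kappa$ is a combination of $(\cos J\phi,\sin J\phi)^T$ and $(-\sin J\phi,\cos J\phi)^T$.

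**Example 2: An Unbounded $\mathrm C_4$-Steerable Kernel** Take $l=J=0$ and $\kappa(\phi)=|\sin2\phi|^{-1/4}$, with value $0$ where $\sin 2\phi=0$. This kernel is square-integrable and invariant under quarter turns. Its averages over arcs shrinking to $\phi=0$ diverge, so it cannot be paired with a Dirac delta at that point. Its Fourier coefficients are still ordinary integrals, and shifting $\phi$ by a quarter turn shows that only frequencies divisible by $4$ occur.

## 3 COMPARISON WITH THE ORIGINAL PROOF

The proof in CLW has four stages (the numbering is theirs).

1. Kernels are identified with operators on $L^2(X)$. The inverse map evaluates an operator at a Dirac delta $\delta_x$ (Definition B.1, Theorem B.2).
2. The space of equivariant operators is decomposed by a chain of isomorphisms, one of which moves an infinite completed direct sum out of a Hom space (Theorem B.5, part 1).
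3. The chain is retraced to obtain an explicit operator (Theorem B.5, part 2).
4. The kernel is recovered by expanding $\delta_x$ in $\mathcal B$ and computing matrix elements in ten steps (Theorems B.6 and B.7).

In general $\delta_x\notin L^2(X)$, so stages 1 and 4 refer to limiting arguments in Lang & Weiler (2021). Those arguments concern a single orbit, where every steerable kernel is continuous. Example 2 shows that general spaces call for further care.

The present proof keeps the Clebsch-Gordan decomposition, which is part of the statement, and Schur's lemma. Since it never leaves the space of kernels, stages 1, 3 and 4 disappear along with their limiting arguments. Stage 2 becomes an orthonormal expansion (Eq. 7) and a one-line substitution (Eq. 8). The same two equations give an explicit inverse and show that the parameterization by endomorphisms is an isometry.

**Scope and Limitations** As in Theorem 2.1 of CLW, the basis $\mathcal B$ is a hypothesis and we do not construct it. Given $\mathcal B$ and $C$, we use only that each $g$ acts measurably and preserves $\mu$. No topology, Haar measure, $\sigma$-finiteness, or irreducibility of $\rho_l$ and $\rho_J$ is needed.

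## 4 RELATED WORKS

The theorem is due to CLW, building on Lang & Weiler (2021), and theirs is the only earlier proof of the full statement that we know of. Closest to our method are two treatments of particular groups. Weiler et al. (2018) vectorize and block-diagonalize the $\mathrm{SO}(3)$ constraint, as in Eqs. 1 and 2, and then quote the fact that spherical harmonics solve each block. Weiler & Cesa (2019, Appendix F) expand kernels in Fourier series and solve for the coefficients case by case, for subgroups of $\mathrm O(2)$. We take the block-diagonalization from the first work and the idea of expanding the kernel itself from the second.

The substitution in Eq. 8 is also classical. It is the device behind Schur's orthogonality relations (Serre, 1977, §2.2) and the orthogonality of partner functions in quantum mechanics (Wigner, 1959). Our contribution is only to show that these ingredients suffice for the general theorem.

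On finite grids, Cohen & Welling (2017) describe filter banks as intertwiners, and Dudar & Semenov (2026) give an elementary treatment for a single linear operator. Garbarz (2026) avoids Clebsch-Gordan coefficients by solving the constraint at one point and transporting the solution along its orbit. This produces a different basis, one orbit at a time.

## 5 CONCLUSIONS

The endomorphisms in the Wigner-Eckart theorem for steerable kernels are the Fourier coefficients of the kernel. Once they are written as integrals, the invariance of the measure and Schur's lemma prove the theorem over both $\mathbb R$ and $\mathbb C$.

# APPENDIX

Section A lists the textbook facts we use. Section B contains the proof.

## A Preliminaries

We need two facts about $L^2$ spaces, valid for every measure (Rudin, 1987, Chapters 3 and 4).

- Taking coordinates in an orthonormal basis is a linear isometry onto the square-summable families. The corresponding expansions have countably many non-zero terms and converge unconditionally.
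- A sequence converging in $L^2$ has a subsequence converging almost everywhere to the same limit.

From representation theory we need only the following.

**Lemma A.1** (Schur). *(a) A Hermitian matrix commuting with $\rho_j$ is a multiple of the identity. (b) If $A\rho_j(g)=\rho_k(g)A$ for all $g$ and $A\neq0$, then $k=j$.*

*Proof.* (a) The matrix has a non-zero eigenspace. This is invariant, so it is the whole space.

(b) Taking adjoints at $g^{-1}$ gives $A^\dagger\rho_k(g)=\rho_j(g)A^\dagger$. By (a), $A^\dagger A=\lambda I$ and $AA^\dagger=\lambda'I$, and $\lambda,\lambda'>0$ because $A\neq0$. Thus $A/\sqrt\lambda$ is a unitary equivalence between $\rho_j$ and $\rho_k$. $\square$

*Remark A.2* (Normalization). Substituting $x\mapsto g.x$ shows that the Hermitian matrix $\int Y_{ji}Y_{ji}^\dagger\,d\mu$ commutes with $\rho_j$. By (a), all components of $Y_{ji}$ have the same norm. Dividing by it preserves Eq. 3 and only rescales the kernels in Eq. 4.

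## B Proof of the Wigner-Eckart Theorem for Steerable Kernels

### B.1 Basis-Independent Formulation

Let $\mathcal E$ be the Hilbert space of families $c=(c_{jis})$ with $c_{jis}\in\operatorname{End}(\rho_j)$ and $\sum\|c_{jis}\|^2<\infty$. The next statement contains Theorem B.5 of CLW.

**Theorem B.1** (Kernels from Endomorphisms). *The map*

$$\operatorname{GKer}(c)=\sum_{j,i,s}C_{js}^\dagger\,c_{jis}\,Y_{ji}$$

*is a linear isometry from $\mathcal E$ onto $\mathcal S$. Its inverse is given by $c_{jis}=\int_X C_{js}\,\kappa\,Y_{ji}^\dagger\,d\mu$.*

*Proof.* **Step 1: expand an arbitrary kernel.** The columns $C_{ks}^\dagger e_n$ of $C^\dagger$ form an orthonormal basis of $\mathbb K^d$. Hence the functions $C_{ks}^\dagger e_n\,Y_{ji}^m$ form an orthonormal basis of $L^2(X,\mathbb K^d)$. The coordinate of $\kappa$ along such a function is the $(n,m)$ entry of

$$A_{ks,ji}:=\int_X C_{ks}\,\kappa(x)\,Y_{ji}(x)^\dagger\,d\mu(x)\ \in\ \mathbb K^{d_k\times d_j}. \tag{6}$$

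So $\kappa\mapsto(A_{ks,ji})$ is a linear isometry from $L^2(X,\mathbb K^d)$ onto the square-summable families of such blocks, with inverse

$$\kappa=\sum_{k,s,j,i}C_{ks}^\dagger\,A_{ks,ji}\,Y_{ji}. \tag{7}$$

The map $\operatorname{GKer}$ is the restriction of this inverse to the families with $A_{js,ji}\in\operatorname{End}(\rho_j)$ and $A_{ks,ji}=0$ for $k\neq j$. It remains to show that its image is $\mathcal S$.

**Step 2: every steerable kernel is in the image.** Let $\kappa\in\mathcal S$ and $g\in G$. The invariance of $\mu$, followed by Eqs. 1–3, gives

$$A_{ks,ji}=\int_X C_{ks}\,\kappa(g.x)\,Y_{ji}(g.x)^\dagger\,d\mu(x)=\rho_k(g)\,A_{ks,ji}\,\rho_j(g)^{-1}. \tag{8}$$

For $k=j$, this says that $A_{js,ji}\in\operatorname{End}(\rho_j)$. For $k\neq j$, Schur's lemma gives $A_{ks,ji}=0$.

**Step 3: every kernel in the image is steerable.** By Eqs. 2 and 3, each term of $\operatorname{GKer}(c)$ satisfies Eq. 1:

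$$C_{js}^\dagger\,c_{jis}\,Y_{ji}(g.x)=C_{js}^\dagger\,\rho_j(g)\,c_{jis}\,Y_{ji}(x)=\pi(g)\,C_{js}^\dagger\,c_{jis}\,Y_{ji}(x).$$

Choose finite partial sums $\kappa_N$ converging almost everywhere to $\operatorname{GKer}(c)$. Since $\kappa_N(g.x)=\pi(g)\kappa_N(x)$, the measurable set on which they converge is $G$-invariant. Their limit on this set, extended by zero, represents $\operatorname{GKer}(c)$ and satisfies Eq. 1 for all $g$ and $x$. $\square$

### B.2 Bases of Steerable Kernels

*Proof of Theorem 2.1.* Write $c_{jis}=\sum_r w_{jisr}\,c_r^j$. Only finitely many irreps $\rho_j$ occur in $\pi$, so these finite-dimensional changes of coordinates and their inverses are uniformly bounded. Thus $w\mapsto c$ is a bounded linear bijection from the square-summable families onto $\mathcal E$. It is an isometry if each $\{c_r^j\}_r$ is orthonormal. Its composition with $\operatorname{GKer}$ sends the unit vector with index $jisr$ to $\kappa_{jisr}$, so the claim follows from Theorem B.1. $\square$

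*Remark B.2* (Complex conventions). In the appendix of CLW, the scalar basis functions are chosen so that $f\mapsto f(g^{-1}\cdot)$ has matrix $\rho_j(g)$ on each invariant subspace. Their stack $y$ then satisfies $y(g.x)=\overline{\rho_j(g)}\,y(x)$, so $Y_{ji}=\overline y$ satisfies Eq. 3. This conjugated stack is the one in their Theorem B.7, and $\overline{\rho_l}$ is the matrix of their dual representation. Hence Eq. 4 is their Theorem B.7, and its entries are the matrix elements in their Theorem B.6.

*Remark B.3* (Null sets). One may instead require Eqs. 1 and 3 to hold, for each $g$, only almost everywhere. Steps 1 and 2 are unchanged. In Step 3, the constraint passes to $L^2$ limits because $\kappa\mapsto\kappa(g.\,\cdot)-\pi(g)\kappa$ is a bounded operator. The theorem therefore holds under this reading too.

### B.3 Group-Restricted Steerable Kernels

Each $\mathrm{ID}^{j'}$ is unitary, so the components of the stacks $\mathrm{ID}_t^{jj'}Y_{j'i'}$ again form an orthonormal basis of $L^2(X)$. For $g\in G$,

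$$\mathrm{ID}_t^{jj'}\,Y_{j'i'}(g.x)=\mathrm{ID}_t^{jj'}\rho_{j'}(g)\,Y_{j'i'}(x)=\rho_j(g)\,\mathrm{ID}_t^{jj'}\,Y_{j'i'}(x).$$

These stacks are thus a $G$-steerable basis, indexed by $i=(j',i',t)$. Applying Theorem 2.1 gives Eq. 5, which is Theorem B.10 of CLW. $\square$
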